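# Semialgebraic Supermartingales for Reachability in Probabilistic Programs: Approximate Completeness and Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completeness theorems of Takisaka, Oyabu, Urabe and Hasuo use the unknown value function as the certificate, whereas a synthesis tool must return a finite expression. We prove completeness for finite expressions, up to any error $\varepsilon>0$. Our programs are polynomial, with arbitrary sampling distributions and both angelic and demonic choice of reals. No compactness or continuity is assumed.

If a program terminates almost surely, uniformly in the scheduler, then repulsing supermartingales with finitely many values and semialgebraic level sets are complete. For $\gamma$-scaled submartingales and discounted probabilities, termination is not needed. Semialgebraic ranking supermartingales are complete given one semialgebraic second-order ranking function.

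When the running time has exponential tails, the worst-case size of a probability certificate is $\varepsilon^{-\Theta(1)}$ without nondeterministic assignments and $\exp(\varepsilon^{-\Theta(1)})$ with them. For demonic counter programs having an affine ranking supermartingale with bounded differences, sum-of-squares certificates of degree $O(\log(1/\varepsilon))$ suffice, and this order is optimal.

## 1 Introduction

Martingales turn a bound on a reachability probability into inequalities about single steps of a program. Takisaka et al. [1] organized three such methods around order-theoretic fixed points: nonnegative repulsing supermartingales (NNRepSupM), additive ranking supermartingales (ARnkSupM) and $\gamma$-scaled submartingales ($\gamma$-SclSubM). Their main results state that all three are sound and that the first two are complete.

The witness for completeness is the reachability probability or the expected time itself. Their algorithms, in contrast, search linear and polynomial templates. So the theorems do not say whether a true bound has a certificate that can be written down and checked, or how large it must be. The later completeness results that we know use general measurable functions, treat discrete programs, or work on compact sets (§9).

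We answer both questions under the hypotheses of Table 1. A *step function* has finitely many values and semialgebraic level sets.

**Table 1.** Certificates within $\varepsilon$ of the true value.

| Method | Hypothesis | Certificate | Result |
|---|---|---|---|
| NNRepSupM | uniform almost-sure termination | step function | Thm. 4.1 |
| NNRepSupM | a semialgebraic 1-RepSupM with bounded differences | semialgebraic | Thm. 4.1 |
| ARnkSupM | a semialgebraic second-order ranking function | semialgebraic | Thm. 5.2 |
| $\gamma$-SclSubM | none (discounted value) | step function | Thm. 6.1 |
| NNRepSupM | exponential tails | size $\exp(\varepsilon^{-O(1)})$ | Thm. 7.2 |
| NNRepSupM | exponential tails, no nondeterministic assignment | size $\varepsilon^{-O(1)}$ | Thm. 7.2 |
| all three, demonic | counter program, Asm. 8.1 | degree $O(\log\frac1\varepsilon)$ | Thm. 8.2 |

The contributions are these.

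- We replace Borel functions by finite expressions in the completeness theorems of [1], and we allow both kinds of nondeterminism in one program. The price is an error $\varepsilon$ and, in the undiscounted cases, a hypothesis on long runs. Neither can simply be removed (Examples 4.2 and 5.3, Theorem 7.3).
- We determine the worst-case size of probability certificates under exponential tails, up to the constants in the exponents. Nondeterministic choice of a real number costs exactly one exponential.
- For counter programs satisfying Assumption 8.1, we show that semidefinite synthesis converges exponentially fast in the degree. The state space may be unbounded, so Schmüdgen's theorem, which [1] invokes, does not apply.

After the preliminaries in §2, we develop the main construction in §3 and apply it to the three methods in §4–6. Size is studied in §7 and polynomial templates in §8. Related work and conclusions follow in §9 and §10. Appendix A contains the longest proof.

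## 2 Preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the program, the objective and the starting configuration.

### 2.1 Probabilistic Control Flow Graphs (pCFGs)

We use the pCFGs of the polynomial probabilistic programs of [1]. A *configuration* $(l,x)$ consists of one of finitely many locations and a vector $x\in\mathbb R^n$. Each location performs one of the following:

- a branch on semialgebraic guards, a probabilistic branch, or a nondeterministic branch;
- an assignment $x_j:=p(x)$, with $p$ a polynomial;
- a sampling $x_j:=\nu$, with $\nu$ any Borel probability measure on $\mathbb R$;
- a nondeterministic assignment $x_j:=\mathrm{ndet}(u)$, with $u\subseteq\mathbb R$ nonempty and semialgebraic.

Each nondeterministic location belongs to one of two players, Max and Min. A *scheduler* is a pair $(\sigma,\pi)$ of universally measurable, history-dependent strategies for them.

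The *nexttime* operation $\mathbb Xf$ evaluates $f$ after one step. It takes the expectation at random steps, the supremum at Max's locations and the infimum at Min's. The operations $\overline{\mathbb X}$ and $\underline{\mathbb X}$ of [1] arise when Max, respectively Min, owns every nondeterministic location.

We fix a *pure invariant* $I$, that is, a set containing the initial configuration $c_{\rm init}$ and closed under successors. Sampled values range over the topological support of $\nu$. Except in §8, $I$ is semialgebraic, and it may be the whole space.

We also fix semialgebraic sets $C\subseteq T\subseteq I$ of *target* and *terminal* configurations, with $T\setminus C$ closed under successors. For a run $c_0,c_1,\dots$, let $\tau$ be the first time in $T$. The program *terminates uniformly* from $c$ if
$$\sup_{\sigma,\pi}\mathbb P_c^{\sigma,\pi}(\tau\ge N)\to0\qquad(N\to\infty).$$
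By Markov's inequality, this holds whenever the worst-case expected value of $\tau$ is finite. A function has *$\kappa$-bounded differences* if it changes by at most $\kappa$ along every step from $I\setminus T$. We always take $\kappa\ge1$.

### 2.2 Certificates as Pre-Fixed Points

An *objective* is one of the following triples.

| Objective | $(r,\gamma,g)$ | Corresponding notion in [1] |
|---|---|---|
| probability | $(0,\,1,\,\mathbf 1_C)$ | $\eta$ is an NNRepSupM for $C$ |
| time | $(1,\,1,\,0)$ | $\eta$ is an ARnkSupM for $T$ |
| discounted, $0<\gamma<1$ | $(1-\gamma,\,\gamma,\,1-\mathbf 1_C)$ | $1-\eta$ is a $\gamma$-SclSubM for $C$ |

Its payoff and value are
$$J=\sum_{k<\tau}\gamma^kr+\gamma^\tau g(c_\tau)\mathbf 1_{\tau<\infty},\qquad v(c)=\inf_\pi\sup_\sigma\mathbb E_c^{\sigma,\pi}J .$$
Let $J_N$ be the part of $J$ collected at times before $N$. For Borel $f\ge0$ define, pointwise,
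$$\Theta f=\begin{cases}g&\text{on }T\\ r+\gamma\mathbb Xf&\text{off }T,\end{cases}\qquad Yf=\begin{cases}0&\text{on }T\\ \gamma\overline{\mathbb X}f&\text{off }T.\end{cases}$$
We do not assume that these operators preserve Borel measurability. They are monotone, and
$$\Theta(f+f')\le\Theta f+Yf'. \tag{1}$$
In particular, $\Theta$ is nonexpansive in the supremum norm.

**Definition 2.1.** A *certificate* is a Borel function $\eta:I\to[0,\infty)$ with $\Theta\eta\le\eta$. A class of certificates is *complete at $c$* if the infimum of $\eta(c)$ over the class equals $v(c)$.

A certificate remains one when it is lowered to $g$ on $T$. It then satisfies the definition of [1] named in the table. In the first two rows, $\overline{\mathbb X}$ gives the upper (U-) variant and $\underline{\mathbb X}$ the lower (L-) variant. In the third row they are exchanged.

### 2.3 Semialgebraic Sets

The *weight* of a finite set $\mathcal P$ of polynomials is the sum of their degrees, or 2 if that sum is smaller. A *cell* of $\mathcal P$ is a maximal set on which every member of $\mathcal P$ has constant sign. Step functions are exactly the functions that, at each location, are constant on the cells of some $\mathcal P$.

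We use the following facts for a fixed number of variables [3].

- **(F1)** A set of weight $m$ has $m^{O(1)}$ cells.
- **(F2)** The projection of a union of its cells along a coordinate is a union of cells of a set of weight $m^{O(1)}$.
- **(F3)** A semialgebraic family of nonempty sets has a semialgebraic choice function.

## 3 Refinement of Pre-Fixed Points by Step Functions

Integration does not preserve semialgebraic functions. Approximating it almost everywhere is not enough, because a scheduler can steer into the exceptional set. We need an approximation that is uniform over all configurations.

For $q\ge1$, let $\nu_q$ put mass $1/q$ at each of the quantiles
$$y_i=\inf\{y:\nu(-\infty,y]\ge(i-\tfrac12)/q\},\qquad 1\le i\le q.$$
These points lie in the support of $\nu$. The two distribution functions differ by at most $1/(2q)$. Hence $\nu$ and $\nu_q$ differ by at most $1/q$ on every interval, including singletons. Let $\Theta_q$ be $\Theta$ with each $\nu$ replaced by $\nu_q$.

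**Lemma 3.1.** *Let $h$ take values in $[0,B]$ and be constant on the cells of a set $\mathcal P$ of weight $m$. Then $\Theta_qh$ is constant on the cells of a set of weight $(mq)^{O(1)}$, and*
$$|\Theta_qh-\Theta h|\le B(2m+1)/q .$$
*Consequently $\Theta$ and $Y$ preserve the class $\mathcal U$ of uniform limits of nonnegative step functions.*

*Proof.* Include the polynomials defining $I$, $T$ and $C$. At a branch, $\mathcal P$ and the guards suffice. At an assignment, substitute the update into $\mathcal P$. At a sampling, substitute each $y_i$. At a nondeterministic assignment, the result depends only on which level sets of $h$ can be reached. There are $m^{O(1)}$ level sets by (F1), and (F2) applies to each.

The two operators differ only at samplings. On a line parallel to the $x_j$-axis, each $p\in\mathcal P$ vanishes identically or has at most $\deg p$ roots. So the line splits into at most $2m+1$ intervals on which $h$ is constant. Each contributes an error of at most $B/q$.

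The last claim follows for $\Theta$ by nonexpansiveness. The same proof covers $Y$, which is $\Theta$ with $r=g=0$ and Max as the only player. ∎

The class $\mathcal U$ consists of Borel functions. By rounding, it contains every bounded nonnegative semialgebraic function.

**Lemma 3.2.**

1. *(Soundness) Every semialgebraic certificate $\eta$ satisfies $v\le\eta$.*
2. *$\Theta^N0\le v$.*
3. *For $f\in\mathcal U$, we have $Y^Nf(c)\le\gamma^N\sup_{\sigma,\pi}\mathbb E_c^{\sigma,\pi}[f(c_N);\tau\ge N]$.*

*Proof.* 1. By (F3), Min has a Borel strategy that at time $k$ minimizes $\eta$ up to $\delta2^{-k-1}$. Against every $\sigma$, induction gives
$$\mathbb E[J_N+\gamma^N\eta(c_N)\mathbf 1_{\tau\ge N}]\le\eta(c)+\delta.$$
Let $N\to\infty$ and $\delta\to0$.

2. Let $f\in\mathcal U$. With $k+1$ steps left, let Max maximize a step function that is within $\delta$ of $\Theta^kf$. Lemma 3.1 and (F3) make this a Borel strategy. It loses at most $2\delta$ per step. So against every $\pi$,
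$$\Theta^Nf(c)\le\mathbb E[J_N+\gamma^Nf(c_N)\mathbf 1_{\tau\ge N}]+2N\delta .$$
Take $f=0$ and let $\delta\to0$.

3. Apply the last inequality to $Y$. ∎

An approximation of a pre-fixed point need not be a pre-fixed point. The next proposition restores the exact inequality.

**Proposition 3.3.** *Let $\eta_0$ be a bounded semialgebraic certificate, $N\ge1$ and $\delta>0$. There are step functions $h_k$ with $\Theta^k\eta_0\le h_k\le\Theta^k\eta_0+\delta$. For any such choice,*
$$\eta=\min\{\eta_0,\ h_1,\ h_2+\delta,\ \dots,\ h_N+(N-1)\delta\}$$
*is a certificate, and for every $c\in I$,*
$$\eta(c)\le\Theta^N\eta_0(c)+N\delta\le v(c)+\gamma^N\sup_{\sigma,\pi}\mathbb E^{\sigma,\pi}_c[\eta_0(c_N);\tau\ge N]+N\delta. \tag{2}$$

*Proof.* The $h_k$ exist by Lemma 3.1. Put $\eta_k=h_k+(k-1)\delta$ for $k\ge1$. Then $\eta_k\le\Theta^k\eta_0+k\delta$ for all $k\ge0$. Hence, for $k<N$,
$$\Theta\eta\le\Theta\eta_k\le\Theta^{k+1}\eta_0+k\delta\le\eta_{k+1}.$$
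Also $\Theta\eta\le\Theta\eta_0\le\eta_0$. So $\Theta\eta$ lies below every term of the minimum.

The first inequality in (2) follows from $\eta\le\eta_N$. By (1), $\Theta^N\eta_0\le\Theta^N0+Y^N\eta_0$, and Lemma 3.2 gives the second. ∎

For the probability and discounted objectives we may take $\eta_0=1$. Then $\eta$ is a step function.

**Remark 3.4.** Take $\eta_0=1$. If the program is affine and $I,T,C$ are semilinear, Fourier–Motzkin elimination replaces (F2), and the level sets of $\eta$ are semilinear.

If all data are rational and all distributions are uniform or finitely supported, then $\eta$ can be taken with rational data. In that case $\Theta\eta$ is effectively semialgebraic, since the integrals are finite sums of point masses or interval lengths. So the condition $\Theta\eta\le\eta$ is decidable.

## 4 Nonnegative Repulsing Supermartingales (NNRepSupM)

This section uses the probability objective. Following [8], a *1-RepSupM* is a function $B:I\to\mathbb R$ with $B\ge0$ on $C$ and $\overline{\mathbb X}B\le B-1$ off $T$.

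**Theorem 4.1 (completeness).** *Step-function NNRepSupMs are complete at $c$ in each of these cases:*

*(a) the program terminates uniformly from $c$;*

*(b) it terminates almost surely from $c$ under every scheduler, and Max owns no nondeterministic assignment.*

*Semialgebraic NNRepSupMs are complete at every configuration if*

*(c) there is a semialgebraic 1-RepSupM with bounded differences.*

Case (b) covers L-NNRepSupMs for all almost surely terminating programs. Case (c) does not assume termination. It covers, for instance, the unbounded random walk for which the linear synthesis in [1] found only a trivial NNRepSupM.

*Proof.* (a) Use (2) with $\eta_0=1$. Choose $N$ large and then $\delta$ small.

(b) The Borel functions $\Theta^N1$ decrease to a limit $u$. Infima, finite maxima and bounded integrals commute with decreasing limits, so $\Theta u=u$. Let Max choose, among the finitely many successors, the first that maximizes $u$. For every $\pi$ we obtain $u(c)\le\mathbb EJ+\mathbb P(\tau\ge N)$. Letting $N\to\infty$ gives $u(c)\le v(c)$. Now use the first inequality of (2).

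(c) Let $B$ have $\kappa$-bounded differences. Put $Z=-B$ and
$$A=\kappa+\kappa^2,\qquad\eta_0=\frac{A}{A+\max(Z,0)}.$$
We check that $\eta_0$ is a certificate. The inequality is clear on $T$ and where $Z\le0$. Elsewhere, put $a=A+Z$ and let $\Delta$ be the increment of $Z$. Under any choice, $\mathbb E\Delta\ge1$ and $a+\Delta\ge\kappa^2$. The next value of $\eta_0$ is at most $A/(a+\Delta)$, and
$$\frac1{a+\Delta}=\frac1a-\frac{\Delta}{a^2}+\frac{\Delta^2}{a^2(a+\Delta)}\le\frac1a-\frac{\Delta-1}{a^2}.$$
Taking expectations proves the claim.

Continue the process $Z(c_k)$ after time $\tau$ with increments $+1$. Azuma's inequality gives
$$\mathbb P\big(\tau\ge N,\ Z(c_N)\le Z(c)+N/2\big)\le e^{-\Omega(N)},$$
uniformly in the scheduler. So the supremum in (2) tends to 0. ∎

Uniformity cannot be dropped from (a), even when every run terminates.

**Example 4.2.** Let Max own the choice in the following program.

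```
y := ndet(R); x := 0; while x < y do x := x+2; y := 0;
l: while x >= 2 do x := x-2; if x = 1 then target
```

The target is never reached. Suppose a semialgebraic certificate has $\eta(c_{\rm init})<1$. The set $\{x:(l,x,0)\in I,\ \eta(l,x,0)<1\}$ contains every even natural number, since Max can reach those configurations. By soundness it contains no odd one. No semialgebraic set does this.

## 5 Additive Ranking Supermartingales (ARnkSupM)

This section uses the time objective. Expected times are usually unbounded, so we add one unbounded function to the step functions. The condition on it comes from work on moments and unique fixed points [12, 13].

**Definition 5.1.** A *second-order ranking function* is a Borel function $S:I\to[0,\infty)$ for which there is a Borel $R:I\to[0,\infty)$ such that, off $T$,
$$R\ge1+\overline{\mathbb X}R\qquad\text{and}\qquad S\ge R+\overline{\mathbb X}S .$$

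If $R$ is a U-ARnkSupM with $\kappa$-bounded differences, then $S=R^2+\kappa^2R$ qualifies, because $\overline{\mathbb X}(R^2)\le R^2-2R+\kappa^2$.

**Theorem 5.2 (completeness).** *Let $S$ be a semialgebraic second-order ranking function. For every $\varepsilon>0$ there is a step function $h$ such that $h+\varepsilon S$ is an ARnkSupM and, on $I$,*
$$v\le h+\varepsilon S\le v+\varepsilon(1+S).$$

*Proof.* Put $f_N=\Theta^N0\in\mathcal U$ and $d_N=f_{N+1}-f_N\ge0$. We claim that $d_N\le\min\{1,R/(N+1)\}$. On $T$ we have $d_N=0$. Off $T$ we have $d_0=1\le R$, and by (1) and induction,
$$d_{N+1}\le\overline{\mathbb X}d_N\le\min\Big\{1,\frac{R-1}{N+1}\Big\}\le\frac R{N+2}.$$

Take $N+1\ge2/\varepsilon$ and a step function $h$ with $f_N\le h\le f_N+\varepsilon/2$. Off $T$, using $R\ge1$,
$$\Theta(h+\varepsilon S)\le f_N+\tfrac\varepsilon2R+\tfrac\varepsilon2+\varepsilon(S-R)\le h+\varepsilon S .$$
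On $T$ the inequality is trivial. Both bounds now follow from Lemma 3.2. ∎

A single ranking supermartingale is not a sufficient hypothesis, even an affine one.

**Example 5.3.** Fix $K\ge1$ and let Max own the branch `*`.

```
k := 0; x := 1; y := 0;
while * do { if prob(1/2) then stop; k := k+1; x := 2x };
l: y := x; while k >= 1 do { k := k-1; y := y/2 };
if y != 1 then { while x >= 1/K do x := x - 1/K }
```

On the invariant $k,x\ge0$ there is an affine U-ARnkSupM. At each loop head it is a multiple of $Kx+k$ plus a constant. Runs from $c_{\rm init}$ skip the last loop, so $v(c_{\rm init})$ is bounded independently of $K$.

Let $\eta$ be a semialgebraic certificate, and consider the set of $(k,x)$ with $(l,k,x,0)\in I$ and $\eta(l,k,x,0)<Kx-1$. By soundness, its fibre over $k\in\mathbb N$ is contained in $\{2^k\}$. Semialgebraic functions grow at most polynomially, so this fibre is empty for large $k$. Max can reach $(l,k,2^k,0)$ with probability $2^{-k}$. Hence $\eta(c_{\rm init})\ge K-2^{-k}$, and completeness fails for large $K$.

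## 6 $\gamma$-Scaled Submartingales ($\gamma$-SclSubM)

For the discounted objective, $1-v$ is the discounted reachability probability
$$p_\gamma=\sup_\pi\inf_\sigma\mathbb E^{\sigma,\pi}[\gamma^\tau;\ C\text{ is reached}].$$

**Theorem 6.1 (completeness).** *For every program, $\gamma\in(0,1)$ and $\varepsilon>0$, there is a step-function $\gamma$-SclSubM $\zeta$ with $p_\gamma-\varepsilon\le\zeta\le p_\gamma$ on all of $I$.*

*Proof.* Apply Proposition 3.3 with $\eta_0=1$ and $\gamma^N+N\delta\le\varepsilon$. Lower $\eta$ to $g$ on $T$ and put $\zeta=1-\eta$. ∎

**Corollary 6.2.** *Let $\gamma$ range over $(0,1)$. For every program, the supremum of $\zeta(c)$ over step-function U-$\gamma$-SclSubMs is the upper reachability probability $\overline{\mathbb P}^{\rm reach}_C(c)$. The same holds for the L-variant and $\underline{\mathbb P}^{\rm reach}_C(c)$ if the program terminates uniformly from $c$.*

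*Proof.* In the upper case, $\sup_\gamma p_\gamma=\overline{\mathbb P}^{\rm reach}_C$ by monotone convergence and an exchange of suprema. In the lower case,
$$\underline{\mathbb P}^{\rm reach}_C(c)\ge p_\gamma(c)\ge\gamma^N\big(\underline{\mathbb P}^{\rm reach}_C(c)-\sup\mathbb P_c(\tau\ge N)\big).$$
Let $\gamma\to1$ and then $N\to\infty$. ∎

## 7 Size of Certificates

**Definition 7.1.** The *size* of a semialgebraic function $\eta$ is the least weight of a set of polynomials in $n+1$ variables such that the graph of each $\eta(l,\cdot)$ is a union of its cells.

By (F1), size is polynomially related to the length of a quantifier-free description, when polynomials are written densely and each real constant counts as one symbol.

**Theorem 7.2 (upper bounds).** *Consider the probability or discounted objective. Assume $\gamma^N\sup_{\sigma,\pi}\mathbb P_c^{\sigma,\pi}(\tau\ge N)\le e^{-\Omega(N)}$, which is automatic if $\gamma<1$. Then there is a step-function certificate with $\eta(c)\le v(c)+\varepsilon$ whose size is at most*

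1. *$\exp(\varepsilon^{-O(1)})$ in general;*
2. *$\varepsilon^{-O(1)}$ if the program has no nondeterministic assignment.*

*Proof.* We work on the whole space and restrict to $I$ at the end. Use Proposition 3.3 with $\eta_0=1$, $N=O(\log(1/\varepsilon))$ and $\delta=\varepsilon/(2N)$. By (F1), it suffices to bound the weights of sets on whose cells the $h_k$ are constant.

Put $\psi_0=1$ and $\psi_{k+1}=\Theta_{q_k}\psi_k$. Here $q_k=\lceil4N(2m_k+1)/\delta\rceil$, and $m_k$ is the weight attached to $\psi_k$ by Lemma 3.1. Then $0\le\psi_k\le1$ and $|\psi_k-\Theta^k1|\le\delta/4$ for $k\le N$.

1. We have $m_{k+1}\le(m_kN/\delta)^{O(1)}$, so $\log m_k\le2^{O(N)}\log(N/\delta)=\varepsilon^{-O(1)}$. Take $h_k=\psi_k+\delta/4$.

2. We compress $\psi_k$. For $x,x'\in\mathbb R^n$, let $\mathrm{Sep}(x,x')$ be the set of polynomials whose signs at $x$ and $x'$ differ. We construct finitely supported measures $\omega_k$ on polynomials such that
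$$|\psi_k(l,x)-\psi_k(l,x')|\le\omega_k(\mathrm{Sep}(x,x'))\quad\text{for all }l,x,x'. \tag{3}$$
Let $\omega_0=0$, and let $\omega_{k+1}$ be the sum of the following measures:

- $\omega_k$ itself;
- a unit mass at each polynomial defining a guard, $T$ or $C$;
- for each assignment, the image of $\omega_k$ under substitution of the update;
- for each sampling, the *average* of the images of $\omega_k$ under the $q_k$ substitutions $x_j\leftarrow y_i$.

If one of the unit masses separates $x$ from $x'$, then (3) holds for $k+1$ trivially. Otherwise both points are treated by the same case of $\Theta_{q_k}$. Averages, maxima and minima preserve the bound (3), and the images account for the updates. This proves (3).

The mass of $\omega_k$ and the degrees in its support are $2^{O(k)}$, however large the $q_k$ are. So the coefficient space has dimension $2^{O(k)}$. In that space, $\mathrm{Sep}(x,x')$ is a fixed Boolean combination of four half-spaces. Hence these sets form a family of VC dimension $2^{O(k)}$.

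We now use the net theorem of Haussler and Welzl [9]. For a finitely supported probability measure, a family of VC dimension at most $e$ and $0<\theta<1/2$, some set of $O((e/\theta)\log(e/\theta))$ points meets every member of measure greater than $\theta$.

This gives a set $\mathcal P_k$ of weight $(2^k/\delta)^{O(1)}=\varepsilon^{-O(1)}$ that meets every $\mathrm{Sep}(x,x')$ of $\omega_k$-measure greater than $\delta/2$. By (3), $\psi_k$ varies by at most $\delta/2$ on each cell of $\mathcal P_k$. So $\Theta^k1$ varies by at most $\delta$ there. Let $h_k$ be its supremum on each cell. ∎

Both bounds are tight up to their exponents, even if all semialgebraic certificates are admitted.

**Theorem 7.3 (lower bounds).** *There are two affine programs with exponential tails for which every semialgebraic U-NNRepSupM with $\eta(c_{\rm init})\le v(c_{\rm init})+\varepsilon$, on any semialgebraic invariant, has size at least*

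1. *$\varepsilon^{-\Omega(1)}$ for the first, which has no nondeterminism;*
2. *$\exp(\Omega(\varepsilon^{-1/2}))$ for the second.*

*In particular, neither has an exact semialgebraic certificate.*

*Proof.* Let $\Lambda(x)=\min(2x,2-2x)$ be the tent map on $[0,1]$. For $m\ge1$, the set $A_m=\{\Lambda^m>1/2\}$ consists of $2^{m-1}$ separated intervals of length $2^{-m}$. Both programs begin with

```
k := 0; while prob(1/2) do k := k+1; x := Unif[0,1]; l:
```

and continue, respectively, as follows.

```
(1) while k >= 1 do { x := Λ(x); k := k-1 };
    if x <= 1/2 then target

(2) y := ndet[0,1/2];
    while k >= 1 do { z := ndet[0,1];
                      if prob(1/2) then y := z else x := z;
                      k := k-1 };
    if y = Λ(x) then target
```

The running time is linear in the geometric variable $k$, so it has exponential tails.

In the second program, the value at the loop head is 1 if $y=\Lambda^{2^k}(x)$, and $1-2^{-k}$ otherwise. This is clear for $k=0$. For $k+1$, the choice $z=\Lambda^{2^k}(x)$ attains the stated value. No choice does better, because if $y\ne\Lambda^{2^{k+1}}(x)$, one of the pairs $(x,z)$ and $(z,y)$ violates its equation.

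Thus $v(l,k,x)=1-\alpha\mathbf 1_{A_m}(x)$, where $(\alpha,m)=(1,k)$ in the first program and $(2^{-k},2^k)$ in the second. No choice is made before $l$, and $\eta\ge v$. So for each $k$,
$$\varepsilon\ge2^{-k-1}\int_0^1(\eta-v)(l,k,x)\,dx .$$

Take the largest $k$ with $\alpha2^{-k-3}>\varepsilon$. If $\eta\ge1$ held throughout half of the intervals of $A_m$, the integral would be at least $\alpha/4$, which is impossible. On the other hand, $\eta\ge1$ outside $A_m$. So $\{x\in[0,1]:\eta(l,k,x)<1\}$ has at least $2^{m-2}$ components.

By (F2), the number of components is at most polynomial in the size of $\eta$. The size is therefore $2^{\Omega(m)}$, which gives both claims. ∎

## 8 Polynomial Templates for Counter Programs

We return to the templates of [1], with one polynomial per location. Here Max owns all nondeterminism. The three objectives then give U-NNRepSupMs, U-ARnkSupMs and L-$\gamma$-SclSubMs.

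In a *counter program*, every assignment has the form $x_j:=\theta x_j+k$ with $\theta\in\{0,\pm1\}$ and $k\in\mathbb Z$. Probability and nondeterminism enter through branches. The sets $T$ and $C$ are given by locations.

At each location, $I$ is the set of integer points of finitely many nonempty closed rational polyhedra. The same is assumed for the part of $I$ satisfying each guard. The polyhedra may be unbounded.

As in [1], the definition of a certificate yields finitely many *clauses*
$$A\eta(x):=\eta(l,x)-b-\beta\sum_kp_k\,\eta(l_k,Ux)\ge0\qquad(x\in K).$$
Here $K$ is one of the polyhedra, $(p_k)$ is a probability vector, and $U$ is the identity or an assignment.

- Each polyhedron has a *sign clause*. It has $\beta=0$, with $b=g$ at terminal locations and $b=0$ elsewhere.
- At nonterminal locations there are *step clauses*, one for each choice of Max. They have $(b,\beta)=(r,\gamma)$.

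Write $A_0\eta=A\eta+b$ for the linear part.

Let $\mathcal M_D(K)$ consist of the sums of polynomials $hq^2$, where $\deg q\le D$ and $h$ is affine and nonnegative on $K$. A *sum-of-squares (SOS) certificate of degree $D$* has one polynomial of degree at most $D$ per location, with $A\eta\in\mathcal M_D(K)$ for every clause. It restricts to a certificate on $I$. By Farkas' lemma, minimizing $\eta(c)$ over these is a semidefinite program of size $D^{O(n)}$.

**Assumption 8.1.** There is a function $R$, affine at each location, that satisfies the clauses of the time objective. In each step clause, $|R(l_k,Ux)-R(l,x)|\le\kappa$ on $K$.

This assumption can be tested by linear programming.

**Theorem 8.2.** *For a counter program satisfying Assumption 8.1, each of the three objectives and each $c\in I$, there is an SOS certificate of degree $O(\log(1/\varepsilon))$ with $\eta(c)\le v(c)+\varepsilon$.*

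The proof is in Appendix A. We interpolate $v$ by a trigonometric partition of unity, and repair the clauses between lattice points with a penalty that vanishes on the lattice. We then replace each term of the resulting identities by a polynomial.

**Proposition 8.3.** *For the probability objective, this order of the degree is optimal, even among all polynomial certificates.*

*Proof.* Consider

```
x := 0; while prob(1/2) do x := x+1; l: if x <= 0 then target
```

Its value is $1/2$, and $R$ can depend on the location alone. Let $p=\eta(l,\cdot)$ have degree at most $D$. Then $p(0)\ge1$, $p\ge0$ on $\mathbb N$, and $\sum_{k\ge1}2^{-k-1}p(k)\le\varepsilon$. The $(D+1)$-st finite difference of $p$ vanishes, so
$$1\le p(0)\le\sum_{k=1}^{D+1}\binom{D+1}kp(k)\le2\cdot3^{D+1}\varepsilon .\qquad∎$$

## 9 Related Work

Completeness has been extended in scope since [1]. Abate et al. [2] treat $\omega$-regular properties of Markov chains on general state spaces, with measurable certificates. Majumdar and Sathiyanarayana [16] prove completeness relative to arithmetic, for discrete probability and bounded nondeterminism. Kura, Unno and Tsukada [12] obtain approximate completeness for lower bounds by letting $\gamma\to1$. That limit is also used in Corollary 6.2, whose new content is the finite form of the certificate.

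Closest to §3 is the work of Batz et al. [5]. They check user-supplied invariants by Riemann sums, for programs with uniform sampling and no nondeterminism. Our results show that suitable invariants exist. Piecewise constant barrier functions are synthesized by Mazouz et al. [17].

Closest to §8 is Xue [19], who proves completeness of polynomial and SOS barrier certificates for discrete-time reach-avoid problems. That proof uses Putinar's theorem, and hence compact sets. Schlosser, Tacchi and Lazarev [18] give convergence rates for exit problems of diffusions on compact domains. Theorem 8.2 allows unbounded domains and demonic choice, and gives an exponential rate.

Several ingredients are borrowed.

- Lemma 3.1 rests on a one-dimensional form of the uniform approximation of volumes of definable sets [10].
- Taking minima of iterates is related to latticed $k$-induction [4].
- The second program of Theorem 7.3 adapts the tent-map lower bound for quantifier elimination [7], with a coin in place of the universal quantifier.
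- The perturbation $W_D$ in the appendix is due to Lasserre [14]. An effective variant on $\mathbb R^n$ is given in [11].
- The arctangent generating function, weighted Fekete points and restricted-range inequalities are classical tools of weighted approximation; see [15] for background.

## 10 Conclusions and Future Work

Under the hypotheses of Table 1, the three methods of [1] reach every accuracy with finitely described certificates. For probabilities under exponential tails, the worst-case size is polynomial in $1/\varepsilon$ without nondeterministic assignments, and exponential in a power of $1/\varepsilon$ with them. For counter programs satisfying Assumption 8.1, semidefinite synthesis needs only logarithmic degree.

Our size bounds are for a fixed program and do not count the bits of real constants. Bit bounds and the dependence on the program remain open. We also do not know whether Theorem 8.2 extends to programs that sample from analytic densities and have no guards on the sampled values.

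## A Proof of Theorem 8.2

Enlarge $\kappa$ so that it bounds the constants in all assignments. Put $\kappa_1=\kappa(\kappa+3)$, and choose $\lambda>0$ with $\kappa_1(e^{\lambda\kappa_1}-1)\le1$. Define
$$\mu=\frac{\lambda}{2n},\qquad w_D(t)=\sum_{j=0}^D\frac{(\lambda t)^{2j}}{(2j)!},\qquad W_D(x)=\sum_{i=1}^nw_D(x_i).$$
We repeatedly use that a nonnegative univariate polynomial is SOS.

### A.1 A Polynomial That Absorbs Errors

**Lemma A.1.** *There are functions $P_D$, polynomial of degree at most $2D+1$ at each location, such that $A_0P_D-W_D\in\mathcal M_{O(D)}(K)$ for every clause, and $\sup_DP_D(c)<\infty$ for every $c\in I$.*

*Proof.* Write $p\preceq q$ for $q-p\in\mathcal M_{O(D)}(K)$. Let $w=w_D$, and let $F$ be its odd antiderivative. Put
$$a=(\kappa+2)R+1,\qquad H(a,y)=F(a+y)+F(a-y),\qquad P_D=\sum_iH(a,x_i).$$
The values $P_D(c)$ are bounded because $w\le\cosh(\lambda\,\cdot)$.

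The polynomial $w(t+y)+w(t-y)-2w(y)$ has nonnegative coefficients in $t^2$ and $y^2$. Integrating over $t\in[0,a]$ shows that $H(a,y)-2w(y)$ has nonnegative coefficients in $a-1$ and $y^2$. Hence, for $\theta\in\{0,\pm1\}$,
$$0\preceq H(a,\theta x_i)-2w(\theta x_i)\preceq H(a,x_i)-2w(x_i). \tag{4}$$
This settles the sign clauses.

Next, $|w^{(j)}|\le\lambda^jw$. Indeed, $w_D''=\lambda^2w_{D-1}$, and $w_D\pm w_D'/\lambda$ is an even-degree Taylor polynomial of an exponential, hence positive. So $\lambda^jw\pm w^{(j)}$ is SOS.

Let $u$ and $\Delta$ be affine, with $|\Delta|\le\kappa_1$ on $K$. Then $0\preceq\kappa_1^{j+1}\pm\Delta^{j+1}$ for $j\le2D$. This follows from the Markov–Lukács representation of polynomials nonnegative on an interval, together with
$$2\kappa_1(\kappa_1^2-\Delta^2)=(\kappa_1-\Delta)^2(\kappa_1+\Delta)+(\kappa_1+\Delta)^2(\kappa_1-\Delta).$$
Multiplying by $\lambda^jw(u)\mp w^{(j)}(u)$ and adding the two products gives $w^{(j)}(u)\Delta^{j+1}\preceq\lambda^j\kappa_1^{j+1}w(u)$. By Taylor's formula and the choice of $\lambda$,
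$$F(u+\Delta)\preceq F(u)+w(u)(\Delta+1). \tag{5}$$

In a step clause, write $(Ux)_i=\theta x_i+k_i$ and $a_k=a(l_k,Ux)$. Apply (5) with $u=a\pm\theta x_i$ and $\Delta_k=a_k-a\pm k_i$. On $K$ we have $|\Delta_k|\le\kappa_1$ and $\sum_kp_k\Delta_k\le-2$. Averaging over $k$, adding the two signs and using (4), we get
$$\sum_kp_kH(a_k,(Ux)_i)\preceq H(a,\theta x_i)-w(a+\theta x_i)-w(a-\theta x_i)\preceq H(a,x_i)-2w(x_i).$$
Therefore $A_0P_D\succeq(1-\beta)(P_D-2W_D)+2W_D\succeq W_D$. ∎

### A.2 Weighted Approximation

**Lemma A.2.** *Let $\Xi,\mu'>0$ and $\rho=\tanh(\Xi/\mu')$. If $\|\xi\|_\infty\le\Xi$, then for each $d$ some complex polynomial $p$ of degree at most $d$ satisfies*
$$|e^{\mathrm i\xi\cdot x}-p(x)|\le\frac{\rho^d}{1-\rho}\,e^{\mu'\|x\|_1}.$$

*Proof.* Expand $e^{t\arctan z}=\sum_ka_k(t)z^k$, where $a_k$ is a polynomial of degree at most $k$. On the unit disc $|\mathrm{Re}\arctan z|<1$. So Cauchy's estimate gives $|a_k(t)|\le e^{|t|}$ for real $t$. Put $z=\mathrm i\rho$ and $t=\mu'\xi\cdot x/\Xi$, and truncate the series at $k=d$. ∎

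**Lemma A.3.** *Let $k\ge1$.*

1. *If $\lambda|t|\le D/2$, then $e^{\lambda|t|}\le4w_D(t)$.*
2. *If $\deg q\le k$ and $|q(t)|\le e^{\lambda|t|}$ on $\mathbb R$, then $|q|\le4w_D$ for $D\ge44k$.*
3. *If $p$ is real, $\deg p\le k$ and $|p(x)|\le e^{\mu\|x\|_1}$ on $\mathbb R^n$, then $p+5(k+1)^nW_D$ is SOS for $D\ge88nk$.*

*Proof.* 1. We have $\cosh\lambda t-w_D(t)\le\sum_{j>D}(e/4)^{2j}<1\le w_D(t)$.

2. By item 1, we may assume $\lambda|t|\ge22k$. Chebyshev's growth inequality, applied from the interval $\lambda|t|\le k$, gives
$$|q(t)|\le e^k(2\lambda|t|/k)^k\le(\lambda|t|/2k)^{2k}\le w_D(t).$$

3. Choose real $t_0,\dots,t_k$ maximizing $|\det(t_i^{\,j}e^{-\mu|t_i|})_{i,j}|$. The maximum is attained, since the entries are bounded and vanish at infinity. Let $L_i$ be $e^{\mu|t_i|}$ times the $i$-th Lagrange polynomial for these nodes. Maximality gives $|L_i(t)|\le e^{\mu|t|}$.

Interpolation on the product grid writes $p$ as a sum of $(k+1)^n$ terms $\alpha y_1\cdots y_n$. Here $|\alpha|\le1$, and each $y_i$ is some $L_j(x_i)$. By Hurwitz's form of the arithmetic–geometric mean inequality, $\frac1n\sum y_i^{2n}-\prod y_i^2$ is SOS. Completing a square shows that
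$$1+\sum_iy_i^{2n}+\alpha\prod_iy_i$$
is SOS too. Finally, $W_D-1$ is SOS, and so is $4w_D(x_i)-y_i^{2n}$ by item 2. Hence $5W_D+\alpha\prod_iy_i$ is SOS. Sum over the terms. ∎

### A.3 Construction of the Certificate

Let $d\ge\kappa$ be an integer tending to infinity. All bounds below are uniform over the terms that occur.

Call a real function *admissible* if it is a finite sum $\sum_j\alpha_jx^{e_j}e^{\mathrm i\xi_j\cdot x}$ with $|e_j|,\|\xi_j\|_\infty=O(1)$ and $\sum_j|\alpha_j|=d^{O(1)}$. For a clause with polyhedron $K$, let $\mathcal C$ denote sums of $d^{O(1)}$ terms of two kinds:

- $hf^2$, where $f$ is admissible and $h$ is affine, admissible and nonnegative on $K$;
- $\varphi(x_i)$, where $\varphi$ is univariate, admissible and nonnegative on $[-d,d]$.

**Step 1: interpolation.** Put $M=8d+1$ and $Q=\{-4d,\dots,4d\}^n$. Define
$$\chi(t)=\frac1M\sum_{|j|\le4d}e^{2\pi\mathrm ijt/M}=\frac{\sin\pi t}{M\sin(\pi t/M)},\qquad\chi_m(x)=\prod_i\chi(x_i-m_i).$$
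The function $\chi$ is even and $M$-periodic. On $\mathbb Z$ it is the indicator of $M\mathbb Z$. Parseval's identity and $|\sin\pi t|\ge2\,\mathrm{dist}(t,\mathbb Z)$ give
$$\sum_{|j|\le4d}\chi(t-j)^2=1,\qquad 2\,\mathrm{dist}(t,M\mathbb Z)\,|\chi(t)|\le|\sin\pi t|. \tag{6}$$

On $I$ the program is a countable Markov decision process. So $v$ is a fixed point of $\Theta$ and lies below every certificate [6]. In particular $0\le v\le R+1$. Extend $v$ by zero to the other integer points, and put
$$f_0(l,x)=\sum_{m\in Q}v(l,m)\chi_m(x)^2 .$$

Let $v^\circ$ be the $M$-periodic extension of $v|_Q$. Then
$$f_0(l',Ux)=\sum_{m\in Q}v^\circ(l',Um)\chi_m(x)^2.$$
For $\theta=\pm1$ this is a change of summation index modulo $M$. For $\theta=0$ it follows from the values of $\chi$ on $\mathbb Z$ and the first part of (6). Consequently
$$Af_0=\sum_{m\in Q}c_m\chi_m^2,\qquad c_m=Av^\circ(m),\qquad|c_m|\le B=O(d).$$
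Call $m$ *good* if $m\in K$ and $\|m\|_\infty\le2d$. For good $m$ we have $c_m=Av(m)\ge0$.

**Step 2: the other lattice points.** Put $s(x)=\sum_i\sin^2\pi x_i$. We show that $C_0s-\chi_m^2\in\mathcal C$ for every $m\in Q$ that is not good, with a constant $C_0\ge1$. By (6), each $\chi(x_i-m_i)^2-\chi_m^2$ is a sum of $d^{O(1)}$ squares of admissible functions.

Suppose first that $|m_i|>2d$ for some $i$. For $|t|\le d$ we have $\mathrm{dist}(t-m_i,M\mathbb Z)\ge1$. By (6), $\sin^2\pi t-\chi(t-m_i)^2\ge0$ there. Hence $s-\chi_m^2\in\mathcal C$.

Otherwise $\|m\|_\infty\le2d$ and $m\notin K$. Scale the defining inequalities of $K$ to have integer coefficients. One of them, $h\ge0$, has $h(m)\le-1$. Put $\ell(x)=h(x)-h(m)$, so that $\ell-1\ge0$ on $K$. For $C_0\ge\|\nabla h\|_2^2$,
$$C_0\|x-m\|_2^2-1=\big(C_0\|x-m\|_2^2-\ell^2\big)+(\ell-1)^2+2(\ell-1),$$
and the first bracket is a sum of squares of affine functions. Thus $(C_0\|x-m\|_2^2-1)\chi_m^2\in\mathcal C$.

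For $|t|\le d$ we have $|t-m_i|<M/2$. By (6), $\sin^2\pi t-(t-m_i)^2\chi(t-m_i)^2\ge0$ there. Thus $s-\|x-m\|_2^2\chi_m^2\in\mathcal C$. Adding $C_0$ times this to the previous element proves the claim.

**Step 3: the penalty.** Put $\bar R=R+\kappa$. Then
$$A_0(s\bar R)-s=s\,(A_0\bar R-1)+\beta\,(s-s\circ U)\sum_kp_k\bar R(l_k,Ux).$$
Both affine factors are nonnegative on $K$ by Assumption 8.1. Also, $s-s\circ U$ is $0$ or $\sin^2\pi x_j$. So this expression lies in $\mathcal C$.

Let $B'=BC_0M^n$ and $\eta^*=f_0+B's\bar R$. For each $m$ that is not good, write
$$c_m\chi_m^2+BC_0s=(c_m+B)\chi_m^2+B(C_0s-\chi_m^2).$$
Steps 1 and 2 now give $A\eta^*\in\mathcal C$ for every clause. Moreover $\eta^*(c)=v(c)$ for large $d$, because $s$ vanishes at integer points.

**Step 4: passage to polynomials.** Apply Lemma A.2 with $\mu'=\mu/4$ and take real parts. Each admissible $f$ then has a real polynomial $\tilde f$ of degree $O(d)$, in the same variables, with
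$$|f-\tilde f|\le e^{-\Omega(d)}e^{\mu\|x\|_1/3}.$$
Write $A\eta^*=\sum hf^2+\sum\varphi$, and consider the polynomial
$$p=A\tilde\eta^*-\sum h\tilde f^2-\sum\tilde\varphi .$$
Its degree is $O(d)$. Since $\|Ux\|_1\le\|x\|_1+\kappa$ and there are $d^{O(1)}$ terms, $|p|\le e^{-\Omega(d)}e^{\mu\|x\|_1}$. Let $D$ be a sufficiently large constant multiple of $d$. By Lemma A.3(3), $p+e^{-\Omega(d)}W_D$ is SOS.

It remains to treat each $\tilde\varphi$.

- For $|t|\le d$, Lemma A.3(1) and $\varphi\ge0$ give $\tilde\varphi\ge-e^{-\Omega(d)}w_D$.
- On all of $\mathbb R$ we have $\tilde\varphi^2\le d^{O(1)}e^{\lambda|t|}$, so $\tilde\varphi^2\le d^{O(1)}w_D$ by Lemma A.3(2). For $|t|\ge d$ we have $w_D(t)\ge e^{\lambda d}/4$, and therefore $|\tilde\varphi|\le e^{-\Omega(d)}w_D$.

So $\tilde\varphi+e^{-\Omega(d)}w_D$ is nonnegative, hence SOS.

Altogether, there is $\delta=e^{-\Omega(d)}$ with $A\tilde\eta^*+\delta W_D\in\mathcal M_{O(d)}(K)$ for every clause. By Lemma A.1, $\eta=\tilde\eta^*+\delta P_D$ is an SOS certificate of degree $O(d)$, and $\eta(c)\le v(c)+e^{-\Omega(d)}$. Taking $d=O(\log(1/\varepsilon))$ proves the theorem. ∎
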